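\documentclass[letterpaper,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{assumption}{Assumptions}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}

\begin{document}
\title{On Greedy Scheduling with Independent ON/OFF Links:\\ A Cubic Law for the Worst-Case Pooling Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Without fading, Greedy Maximal Scheduling (GMS) achieves a fraction $1/k$ of the throughput region, where $k$ is the inductive independence number of the interference graph. With ON/OFF fading, its guarantee is the Fading Local Pooling Factor (F-LPF) of Reddy, Sanghavi and Shakkottai. Their example of helpful fading has independent links, and their example of harmful fading has correlated links. We ask how much harm is possible when links fade independently.

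We show that the smallest possible F-LPF, over graphs with parameter at most $k$ and independent ON/OFF links, is of order $1/k^3$: it lies between $1/(144k^3)$ and $4/k^3$. The lower bound does not depend on the network size, the interference degree or the ON probabilities. On chordal graphs it improves to $0.3$. With correlated links there is no positive bound in terms of $k$, even on trees. The lower bounds give rate stability under arbitrary dependence over time, provided the long-run state frequencies have product form. The upper bound gives instability when arrivals may be correlated with the channels.
\end{abstract}

\begin{IEEEkeywords}
Greedy Maximal Scheduling, Local Pooling Factor, Independent Fading, Inductive Independence.
\end{IEEEkeywords}

\section{Introduction}

This paper studies Greedy Maximal Scheduling (GMS) in wireless networks whose links turn ON and OFF independently of one another. In each slot, GMS goes through the ON links from the longest queue to the shortest and activates those that cause no conflict.

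For static channels there is a standard way to certify its throughput \cite{JLS}. Suppose the links can be deleted one at a time so that each link, when deleted, has at most $k$ mutually non-interfering neighbors left. Then GMS achieves a fraction $1/k$ of the throughput region. The least such $k\ge1$ is the \emph{inductive independence number}. It is $1$ for chordal graphs, at most $3$ for planar graphs, and at most $5$ for intersection graphs of disks with arbitrary radii \cite{YB}. In each of these classes the interference degree $d_I$, the largest number of mutually non-interfering neighbors of a link, is unbounded.

Reddy, Sanghavi and Shakkottai \cite{RSS} introduced the Fading Local Pooling Factor (F-LPF) to describe GMS under fading, and proved that it is at least $1/d_I$. They showed that fading can raise the factor, using a hexagon with independent links. They also showed that it can lower the factor, using a path with correlated links. This contrast suggests a question: \emph{does the static guarantee in terms of $k$ survive when the links fade independently?}

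We find that it survives, with $k$ replaced by $k^3$, and that the exponent is exact. Our contributions, all for ON/OFF channels and single-hop traffic, are the following.
\begin{enumerate}
\item With independent links and arbitrary ON probabilities, the F-LPF is at least $1/(144k^3)$. For chordal graphs it is at least $0.3$.

\item For every $k\ge2$ we construct networks with independent, identically distributed links whose F-LPF is at most $4/k^3+\epsilon$. Without fading, the same networks have pooling factor at least $1/k$.

\item We give two examples that explain the hypotheses. With correlated links, the F-LPF of a tree can be arbitrarily small. With independent links, the F-LPF of a graph whose static pooling factor is $1$ can be arbitrarily small.

\item We deduce rate stability of GMS, on the corresponding fraction of the throughput region, whenever the long-run state frequencies have product form. This covers independent Markov channels with any coherence time.
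\end{enumerate}

\subsection{Related Work}

Local pooling was introduced by Dimakis and Walrand \cite{DW}. Joo, Lin and Shroff \cite{JLS} developed the Local Pooling Factor (LPF) and proved the bound $1/k$. They used it to show that GMS is optimal on tree networks with multi-hop interference. Li and Negi \cite{LN} obtained the same fraction with fixed priorities. These results concern static channels.

The closest work is \cite{RSS}. Besides $1/d_I$, it gives a bound in terms of the sizes of maximal schedules, and a stable region in terms of the interference degree of each state. On a star with $d$ leaves that is always ON, all three give $1/d$. We know of no earlier guarantee for GMS under fading that depends on $k$ alone. Other papers change the scheduler. Sridharan and Koksal \cite{SK} keep a virtual queue for each channel state and compare with a static network having the mean link rates. Joo et al.\ \cite{JLRS} design a distributed greedy scheme for fading channels.

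Inductive independence was developed for approximation algorithms in \cite{AADK,YB}. The papers \cite{GHKSV,CQ} design rules that extract a good independent set from a random subset of such a graph. To bound the F-LPF, we must control \emph{every} rule that returns a maximal independent set.

Our lower bound uses the greedy covering argument of \cite{AADK,YB} and the Motzkin--Straus inequality \cite{MS}. It also runs one rule on several partly resampled inputs. That device is familiar from the study of local algorithms, for instance in \cite{RV}. The fluid argument in the Appendix is adapted from \cite{DW,JLS,RSS}.

\section{System Model and Background}

We use the model of \cite{RSS}. The links form a finite set $\K$, and two links conflict when they are adjacent in the interference graph $G$. Time is slotted, and each link has its own queue of single-hop traffic. The \emph{state} in a slot is the set $J\subseteq\K$ of ON links. A scheduler activates an independent subset of $J$, and each active link with a nonempty queue sends one packet.

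\begin{assumption}
\emph{A1 (Long-term averages \cite{RSS}):} Arrivals per slot are bounded, and link $v$ has long-run arrival rate $\lambda_v$. Each state $J$ has a long-run frequency $\pi(J)$.

\emph{P (Independent links):} There are numbers $p_v\in(0,1]$ such that
\[
\pi(J)=\prod_{v\in J}p_v\prod_{v\notin J}(1-p_v).
\]
\end{assumption}

Assumption P constrains only the frequencies. It allows any dependence over time, and any dependence between channels and arrivals.

\subsection{Preliminaries}

For a vector $x$ and a set $X$ of links, write $x(X)=\sum_{v\in X}x_v$. Let $\alpha(X)$ be the largest size of an independent subset of $X$. Let $N[v]$ consist of $v$ and its neighbors, and let $N[X]=\bigcup_{v\in X}N[v]$. Thus $d_I=\max_v\alpha(N[v])$. We write $[n]=\{1,\dots,n\}$.

\emph{Definition 1:} Given a linear order $\prec$ on the links, let $N^+[v]=\{u\in N[v]:u\succeq v\}$. The inductive independence number is
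\[
k(G)=\min_{\prec}\max_v\alpha(N^+[v]).
\]
It does not increase on passing to an induced subgraph.

\emph{Definition 2:} Let $L\subseteq\K$ be nonempty. A \emph{rule} on $L$ is a random pair $(J,A)$ in which $J$ has law $\pi$ and $A$ is a maximal independent subset of $J\cap L$. Its \emph{service vector} is $(\Pr(v\in A))_{v\in L}$. The set of all service vectors is $\Phi(L)$. The throughput region $\Lambda_f$ consists of the nonnegative vectors dominated by a member of $\Phi(\K)$.

\emph{Definition 3} (\cite{RSS})\emph{:} The F-LPF is
\[
\sigma_G^*(\pi)=\min_{L\neq\emptyset}\ \inf\{\sigma:\ \nu\le\sigma\mu\text{ for some }\nu,\mu\in\Phi(L)\}.
\]
The static LPF is the case $\pi(\K)=1$.

\subsection{GMS Algorithm}

GMS examines the ON links in decreasing order of queue length, with arbitrary tie-breaking. It activates a link if none of its neighbors is already active. By \cite[Theorem 1a]{RSS}, for every $\gamma>\sigma_G^*(\pi)$ there are arrival and channel processes that satisfy A1, have $\lambda\in\gamma\Lambda_f$, and make GMS unstable. Section~\ref{sec:memory} gives the converse that we use.

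\section{Main Results}

Let $\sigma_{\rm ind}(k)$ be the infimum of $\sigma_G^*(\pi)$ over all graphs with $k(G)\le k$ and all $\pi$ satisfying P. Theorems~\ref{thm:lb} and~\ref{thm:ub}, together with the trivial bound $\sigma_{\rm ind}(1)\le1$, give
\[
\frac{1}{144k^3}\ \le\ \sigma_{\rm ind}(k)\ \le\ \frac{4}{k^3}\qquad(k\ge1).
\]

\subsection{Characterization in terms of Inductive Independence}

\begin{theorem}[Lower Bound]\label{thm:lb}
If $k(G)\le k$ and $\pi$ satisfies P, then $\sigma_G^*(\pi)\ge1/(144k^3)$. Moreover, $\liminf_{k\to\infty}k^3\sigma_{\rm ind}(k)\ge1/2$.
\end{theorem}

\emph{Implications:} On planar graphs and on disk graphs with arbitrary radii, the F-LPF under independent fading is bounded below by an absolute constant. The ON probabilities may be unequal and arbitrarily small.

\emph{Proof Discussion:} Suppose $\nu\le\sigma\mu$. The static proof looks at the first link $u$ of $L$, whose neighborhood is served at total rate at most $k\sigma$. With fading this gives only $\sigma\ge p_u/k$, because a rule can serve that neighborhood exactly when $u$ is ON.

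We show that a rule cannot do this to too many links at once. We split the links into random blocks, and for each block we resample all channels outside it. The resampled networks are mutually independent, so the links they serve seldom conflict across networks. Yet each resampled network shares a block with the original, and this forces conflicts with the original schedule. If $\sigma$ is much smaller than $k^{-3}$, some link acquires more than $k$ independent later neighbors.

\begin{theorem}[Upper Bound]\label{thm:ub}
Let $k\ge2$ and $\epsilon>0$. There are a graph $G$ with $k(G)\le k$ and a number $p\in(0,1)$ such that, when each link is ON independently with probability $p$,
\[
\sigma_G^*(\pi)\le\frac{1}{(k-1)\lfloor(k+1)^2/4\rfloor}+\epsilon\le\frac4{k^3}+\epsilon .
\]
\end{theorem}

\emph{Implications:} This is the same family of fading laws that helps the hexagon in \cite{RSS}. Here it lowers the pooling factor by a factor of order at least $k^2$. The networks are very large and $p$ is very small. Some smallness is necessary, in view of the bound $p/k$ above.

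The instability that follows from \cite[Theorem 1a]{RSS} uses arrivals timed with the channel. We do not claim a cubic loss for memoryless channels that are independent of the traffic.

\emph{Proof Discussion:} The network contains about $k^3/4$ cliques of ``blocking'' links. A good rule serves all these cliques together. A bad rule serves a single blocking link, chosen after seeing the state so that it blocks almost every ordinary ON link. The main task is to keep $k(G)$ small, and we use parallel classes of an affine plane for this.

\begin{theorem}[Chordal Graphs]\label{thm:ch}
If $G$ is chordal and $\pi$ satisfies P, then $\sigma_G^*(\pi)\ge0.3$.
\end{theorem}

\emph{Implications:} Chordal graphs are exactly the graphs with $k(G)=1$. They include all trees and interval graphs. On them GMS is optimal without fading, and independent fading costs at most a factor $10/3$.

\emph{Proof Discussion:} We replace the first link of the static proof by a group of links that has about one ON member on average. The group is chosen so that a clique separates it from the rest of the graph.

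\subsection{Examples: The Role of the Hypotheses}

The following observation is used in both examples and in the proof of Theorem~\ref{thm:ub}.

\begin{lemma}\label{lem:sym}
Let $\Gamma$ be a group of automorphisms of $G$ that preserve $\pi$. Let $(J,A)$ be a rule on $\K$, and let $B$ be a random independent subset of $J$. If $\E|A\cap O|\le\sigma\,\E|B\cap O|$ for every orbit $O$ of $\Gamma$, then $\sigma_G^*(\pi)\le\sigma$.
\end{lemma}
\begin{IEEEproof}
Extend $B$ to a maximal independent subset of $J$, and apply an independent uniform element of $\Gamma$ to $(J,A,B)$. This gives two rules whose service vectors $\nu,\mu$ are constant on orbits. The hypothesis then yields $\nu\le\sigma\mu$.
\end{IEEEproof}

\noindent\textbf{Example A: Independence cannot be dropped.}
Let $G$ be a star with $d\ge2$ leaves, so $k(G)=1$. With probability $q=1/(1+\sqrt d)$, all links are ON. Otherwise only the center and one uniformly chosen leaf are ON. Let $A$ serve the center in the first case and the leaf in the second. Let $B=J\setminus A$. The ratios on the two orbits are
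\[
\frac{q}{1-q}=\frac{1-q}{qd}=\frac1{\sqrt d}.
\]
Hence $\sigma_G^*(\pi)\le1/\sqrt d$. This extends the three-link example of \cite{RSS}.

\medskip
\noindent\textbf{Example B: The static LPF cannot replace $1/k$.}
Let $G$ be complete multipartite, with $n$ parts of size $m$. Given $L$, form a set by taking one link of $L$ from each part that meets $L$. Every maximal independent subset of $L$ meets this set exactly once, so the static LPF is $1$.

Now let each link be ON independently with probability $1/2$. Let $A$ and $B$ be a smallest and a largest nonempty intersection of $J$ with a part, both empty if $J$ is empty. As $n\to\infty$, with probability tending to one, some part has exactly one ON link and some part is entirely ON. So $\E|A|\to1$ and $\E|B|\to m$. There is a single orbit. By Lemma~\ref{lem:sym} and the bound $1/d_I$ of \cite{RSS}, the F-LPF tends to $1/m$.

\section{Proofs of Results}

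Suppose $\nu,\mu\in\Phi(L)$ and $\nu\le\sigma\mu$. A rule serves only ON links, and it serves at most $\alpha(X)$ links of any set $X$. Therefore
\begin{equation}\label{eq:basic}
\nu_v\le\sigma p_v\quad(v\in L),\qquad \nu(X)\le\sigma\alpha(X)\quad(X\subseteq L).
\end{equation}
In proving Theorems~\ref{thm:lb} and~\ref{thm:ch}, we delete the links outside $L$. This preserves the hypotheses. We let $(J,A)$ be a rule with service vector $\nu$.

\begin{theorem*}[\textbf{1}]
If $k(G)\le k$ and $\pi$ satisfies P, then $\sigma_G^*(\pi)\ge1/(144k^3)$. Moreover, $\liminf_{k\to\infty}k^3\sigma_{\rm ind}(k)\ge1/2$.
\end{theorem*}

Fix an order in which $\alpha(N^+[v])\le k$ for every $v$. By \eqref{eq:basic},
\begin{equation}\label{eq:fwd}
\Pr(A\cap N^+[v]\ne\emptyset)\le\nu(N^+[v])\le k\sigma .
\end{equation}
We first collect three standard facts.

\begin{lemma}\label{lem:std}
Let $X$ be a set of links with $\alpha(X)\le k$.

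(a) There is a set $Z\subseteq X$ with $|Z|\le k$ and $X\subseteq\bigcup_{z\in Z}N^+[z]$.

(b) For every nonnegative vector $x$,
\[
x(X)^2\le2k\sum_{u\in X}x_u\,x(N^+[u]\cap X).
\]

(c) Let $r>1$, $g=(r-1)/\ln r$ and $\ell>0$. If $Y$ is a sum of independent $[0,1]$-valued variables and $\E Y\le m$, then $\Pr(Y\ge gm+\ell)\le r^{-\ell}$.
\end{lemma}
\begin{IEEEproof}
For (a), repeatedly choose the first remaining link $z$ of $X$ and delete $N^+[z]$. The chosen links are independent.

For (b), the Motzkin--Straus inequality \cite{MS}, applied to the complement graph, states that
\[
x(X)^2\le\alpha(X)\Big(\sum_{u\in X}x_u^2+2\sum_{uv}x_ux_v\Big),
\]
where the last sum is over the edges inside $X$. The sum in (b) contains each square and each edge term once.

For (c), convexity gives $r^t\le1+(r-1)t$ on $[0,1]$. Hence $\E r^Y\le e^{(r-1)m}=r^{gm}$, and Markov's inequality applies.
\end{IEEEproof}

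\emph{Weights and blockers.} Put
\[
y_v=\nu_v/p_v\le\sigma,\qquad s=\nu(L)=\E|A|=\E\,y(J).
\]
We have $s>0$, since $A$ is nonempty whenever $J$ is. For $u\in J$, the set $A\cap N[u]$ is nonempty by maximality. Call its first element the \emph{blocker} $\omega(u)$. A served link is its own blocker. For $w\in A$, let
\[
C_w=\{u\in J:\omega(u)=w\succ u\},\qquad D_w=\{u\in J:\omega(u)=w\preceq u\}.
\]
These sets partition $J$. Define $\beta_u=\Pr(\omega(u)\succ u\mid u\in J)$, and define $\beta\in[0,1]$ by
\[
\beta s=\sum_u\nu_u\beta_u=\E\sum_{w\in A}y(C_w).
\]
The next lemma shows that, for small $\sigma$, most of the weight is blocked by later links.

\begin{lemma}\label{lem:early}
$1-\beta\le2k\sqrt\sigma$.
\end{lemma}
\begin{IEEEproof}
The sets $D_w$ are disjoint subsets of $J$, and $D_w\subseteq N^+[w]$. By Lemma~\ref{lem:std}(b), independence of the links, and \eqref{eq:fwd},
\begin{align*}
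\E\sum_{w\in A}y(D_w)^2
&\le2k\,\E\sum_{u\in J}y_u\,y(N^+[u]\cap J)\\
&=2k\sum_u\nu_u\big(y_u+\nu(N^+[u]\setminus\{u\})\big)\\
&\le2k(k+1)\sigma s\ \le\ 4k^2\sigma s.
\end{align*}
The Cauchy--Schwarz inequality now gives
\[
(1-\beta)^2s^2=\Big(\E\sum_{w\in A}y(D_w)\Big)^2\le\E|A|\cdot4k^2\sigma s=4k^2\sigma s^2.
\]
\end{IEEEproof}

\emph{Resampling.} Fix an integer $T\ge1$. Give the links independent uniform labels $\xi(v)\in[T]$, independently of $(J,A)$. Let $L_j$ be the set of links with label $j$. For each $j$, form a state $J_j$ by copying $J$ on $L_j$ and drawing the other channels afresh. Then draw $A_j$ by applying the same rule to $J_j$. All fresh draws, including the randomization of the rule, are independent. Assumption P gives two properties.
\begin{itemize}
\item[(R1)] Given $\xi$, the pairs $(J_j,A_j)$, $j\in[T]$, are independent, and each has the law of $(J,A)$.
\item[(R2)] For each $j$, given $\xi$ and $J\cap L_j$, the pairs $(J,A)$ and $(J_j,A_j)$ are independent and identically distributed.
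\end{itemize}
Indeed, in (R1) the pairs use disjoint sets of coordinates of $J$. In (R2) we have conditioned on all the randomness that the two pairs share.

A link $u$ lies in $J$ if and only if it lies in $J_{\xi(u)}$. For such a link, let $\omega'(u)$ be its blocker in $(J_{\xi(u)},A_{\xi(u)})$. We bound from both sides the expected weight of
\[
M=\{u\in J:\ \omega(u)\succ u\ \text{ and }\ \omega'(u)\in N^+[\omega(u)]\}.
\]

\begin{lemma}\label{lem:many}
$\E\,y(M)\ge\beta^2s/(2k)$.
\end{lemma}
\begin{IEEEproof}
Fix $u$ and put $X=N^+[u]\setminus\{u\}$. Condition on $\xi$ and on a value of $J\cap L_{\xi(u)}$ that contains $u$. By (R2), the blockers $\omega(u)$ and $\omega'(u)$ are then independent with a common law $\theta$. By Lemma~\ref{lem:std}(b), the conditional probability of $u\in M$ is at least
\[
\sum_{w\in X}\theta_w\,\theta(N^+[w]\cap X)\ge\frac{\theta(X)^2}{2k}.
\]
Given only $u\in J$, the mean of $\theta(X)$ is $\beta_u$. Two applications of Jensen's inequality yield
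\[
\E\,y(M)=\sum_u\nu_u\Pr(u\in M\mid u\in J)\ge\frac1{2k}\sum_u\nu_u\beta_u^2\ge\frac{\beta^2s}{2k}.
\]
\end{IEEEproof}

\begin{lemma}\label{lem:few}
For $r,g,\ell$ as in Lemma~\ref{lem:std}(c),
\[
\E\,y(M)\le\Big[2r^{-\ell}+k\,(gTk\sigma+\ell+1)\Big(\frac gT+(\ell+1)\sigma\Big)\Big]s .
\]
\end{lemma}
\begin{IEEEproof}
Put
\[
h(v)=|\{j:A_j\cap N^+[v]\ne\emptyset\}|,\qquad H=gTk\sigma+\ell+1,
\]
and, for $w\in A$,
\[
\tau_w=\frac{g\,y(C_w)}{T}+(\ell+1)\sigma .
\]
We discard two kinds of links.

Call $u\in J$ \emph{exposed} if $h(\omega'(u))\ge H$. Condition on $\xi$ and $(J_{\xi(u)},A_{\xi(u)})$. These determine whether $u\in J$ and, if so, the link $v=\omega'(u)$. The index $j=\xi(u)$ contributes $1$ to $h(v)$. By (R1) and \eqref{eq:fwd}, the other indices contribute independent indicators with total mean at most $Tk\sigma$. So Lemma~\ref{lem:std}(c) gives $\Pr(u\text{ exposed})\le p_ur^{-\ell}$. The exposed links have expected weight at most $r^{-\ell}s$.

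Call $u\in C_w$ \emph{crowded} if $y(C_w\cap L_{\xi(u)})\ge\tau_w$. This time condition on $(J,A)$ and $\xi(u)$. The variables
\[
(y_v/\sigma)\,\mathbf 1\{\xi(v)=\xi(u)\},\qquad v\in C_w\setminus\{u\},
\]
are independent and lie in $[0,1]$. Their total mean is at most $y(C_w)/(T\sigma)$. Since $y_u\le\sigma$, Lemma~\ref{lem:std}(c) bounds the conditional probability that $u$ is crowded by $r^{-\ell}$. So the crowded links also have expected weight at most $r^{-\ell}s$.

Let $M'$ consist of the links of $M$ that are neither exposed nor crowded. We bound $y(M')$ for every outcome. Fix $w\in A$ and let
\[
X=\{\omega'(u):u\in M'\cap C_w\}\subseteq N^+[w].
\]
By Lemma~\ref{lem:std}(a), there is a set $Z\subseteq X$ of at most $k$ links such that the sets $N^+[z]$, $z\in Z$, cover $X$. Each $z\in Z$ has $h(z)<H$, because no link of $M'$ is exposed.

If $u\in M'\cap C_w$, then $A_{\xi(u)}$ contains $\omega'(u)$ and therefore meets $N^+[z]$ for some $z\in Z$. So at most $\sum_{z\in Z}h(z)\le kH$ labels occur in $M'\cap C_w$. Each of them accounts for weight less than $\tau_w$, because no link of $M'$ is crowded. As $M\subseteq\bigcup_wC_w$, we obtain
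\[
y(M')\le kH\sum_{w\in A}\tau_w\le kH\Big(\frac{g\,y(J)}T+(\ell+1)\sigma|A|\Big).
\]
Take expectations and add the two discarded weights.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lb}]
Take $T=\lceil1/(\sigma\sqrt k)\rceil$. Then $1/T\le\sigma\sqrt k$ and $Tk\sigma\le\sqrt k+k\sigma$. Lemmas~\ref{lem:many} and~\ref{lem:few} give
\begin{equation}\label{eq:master}
\beta^2\le4kr^{-\ell}+2k^2\sigma\big(g(\sqrt k+k\sigma)+\ell+1\big)^2 .
\end{equation}

The inequality $\nu\le\sigma\mu$ persists when $\sigma$ increases. So for the first claim it suffices to rule out $\sigma=1/(144k^3)$. Choose $r=3$ and $\ell=3\sqrt k$. Then $g<1.83$, so $g(\sqrt k+k\sigma)\le2\sqrt k$. The quantity being squared in \eqref{eq:master} is thus at most $6\sqrt k$. Also $27^{t-1}\ge e^{2(t-1)}\ge t^2$ for $t\ge1$, so $r^{-\ell}\le1/(27k)$. Hence
\[
\beta^2\le\frac4{27}+\frac12<\frac{25}{36}.
\]
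But Lemma~\ref{lem:early} gives $\beta\ge1-1/(6\sqrt k)\ge5/6$, a contradiction.

For the second claim, fix $0<x<1/2$ and take $\sigma=x/k^3$. Choose $r>1$ so close to $1$ that $2g^2x<1$, and let $\ell=k^{1/4}$. As $k\to\infty$, the right side of \eqref{eq:master} tends to $2g^2x$, whereas $\beta\ge1-2\sqrt{x/k}\to1$. This is a contradiction once $k$ exceeds a threshold that depends only on $x$.
\end{IEEEproof}

\begin{theorem*}[\textbf{2}]
For $k\ge2$ and $\epsilon>0$, there are a graph with $k(G)\le k$ and a law $\pi$ satisfying P, with a common ON probability $p\in(0,1)$, such that
\[
\sigma_G^*(\pi)\le\frac{1}{(k-1)\lfloor(k+1)^2/4\rfloor}+\epsilon\le\frac4{k^3}+\epsilon .
\]
\end{theorem*}

\begin{IEEEproof}
Put
\[
a=k-1,\qquad b=\lceil(k+1)/2\rceil,\qquad c=\lfloor(k+1)/2\rfloor,\qquad R=abc.
\]
Then $a+1=b+c-1=k$, and
\[
R=(k-1)\lfloor(k+1)^2/4\rfloor\ge(k-1)k(k+2)/4\ge k^3/4.
\]
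A \emph{type} is one of the $R$ triples $(i,j,t)\in[a]\times[b]\times[c]$.

Let $m\ge k$ be a prime, which will tend to infinity, and let $n=m^5$. A \emph{line} is an $m$-element subset of $[n]$. A \emph{bundle} is a set of $m$ pairwise disjoint lines. Two bundles \emph{cross} if every line of one meets every line of the other in exactly one element.

\emph{Step 1: The network.} There are two classes of links. The class $U$ has one link $(z,P)$ for every type $z$ and line $P$. Set $p=m/(2|U|)$. The class $W$ has $f$ links, called copies, for every pair $(z,C)$ of a type and a bundle. Choose $f$ so large that $(1-p)^f$ times the number of such pairs is at most $1/m$. Let $W_z$ be the set of links of $W$ with type $z$.

There are no edges inside $U$. A link $(z,P)\in U$ is adjacent to a copy of $(z',C)$ if and only if $z=z'$ or $P\in C$.

Consider two distinct links of $W$, with types $(i,j,t)$ and $(i',j',t')$ and bundles $C$ and $C'$. They are adjacent if and only if $i=i'$ and at least one of the following holds:
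\begin{itemize}
\item[(E1)] $j=j'$ and $t=t'$;
\item[(E2)] $j=j'$, and $C$ and $C'$ do not cross;
\item[(E3)] $C$ and $C'$ have a line in common.
\end{itemize}
By (E1), each $W_z$ is a clique. Permutations of $[a]$, $[b]$, $[c]$, $[n]$ and the copies act as automorphisms. Their orbits are $U$ and $W$.

\emph{Step 2: The bound $k(G)\le k$.} Put all of $U$ before all of $W$. It suffices to cover the later neighbors of each link by $k$ cliques.

The neighbors of $(z,P)\in U$ are covered by $W_z$ and $a$ further sets. The $i$th set consists of the links of $W$ with first type coordinate $i$ whose bundle contains $P$. It is a clique by (E3). This uses $a+1=k$ cliques.

Now let $w\in W$ have type $(i,j,t)$ and bundle $C$. All its neighbors in $W$ have first coordinate $i$. Those with second coordinate $j$ lie in the $c$ cliques $W_{(i,j,t')}$.

Fix $j'\ne j$, and take two neighbors of $w$ in $W$ with second coordinate $j'$. Both are joined to $w$ by (E3), so their bundles contain lines $P'\in C$ and $P''\in C$ respectively. These lines are equal or disjoint, so $|P'\cap P''|\in\{0,m\}$. Hence the two bundles do not cross, and the two neighbors are adjacent by (E2). Each $j'\neq j$ therefore contributes one clique. The total is $c+b-1=k$.

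\emph{Step 3: Typical states.} Call $J$ \emph{good} if:
\begin{itemize}
\item[(G1)] $|J\cap U|\le m$;
\item[(G2)] $J\cap U$ contains a link of every type;
\item[(G3)] distinct links of $J\cap U$ have disjoint lines;
\item[(G4)] every pair $(z,C)$ has an ON copy.
\end{itemize}
The variable $|J\cap U|$ has mean $m/2$ and variance at most $m/2$. So (G1) fails with probability at most $2/m$. Condition (G2) fails with probability at most $Re^{-m/(2R)}$. Two independent uniform lines meet with probability at most $m^2/n$, so (G3) fails with probability at most $\frac12(p|U|)^2m^2/n=1/(8m)$. Condition (G4) fails with probability at most $1/m$. Thus $\delta=\Pr(J\text{ is not good})$ tends to $0$ as $m\to\infty$.

\emph{Step 4: A bad rule.} Fix a type $z_0$, and let $J$ be good. For each $z\ne z_0$, choose a link $u_z\in J\cap U$ of type $z$. The lines of the other links of $J\cap U$ are disjoint and number at most $m$. Complete them to a bundle $C$, using elements that lie on no line of a link of $J\cap U$. This is possible because $n\ge2m^2$. Let $w$ be an ON copy of $(z_0,C)$, and put
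\[
A=\{w\}\cup\{u_z:z\ne z_0\}.
\]
This set is independent, because no $u_z$ has type $z_0$ or has its line in $C$. It is also maximal in $J$. The link $u_z$ is adjacent to all of $W_z$, and $w$ is adjacent to the rest of $W_{z_0}$ and to every unchosen link of $J\cap U$.

If $J$ is not good, let $A$ be any maximal independent subset of $J$. We have $\alpha(W)\le R$ and $\E|J\cap U|^2\le m^2$. Using the Cauchy--Schwarz inequality for the second bound, we get
\begin{equation}\label{eq:bad}
\E|A\cap W|\le1+\delta R,\qquad\E|A\cap U|\le R+m\sqrt\delta .
\end{equation}

\emph{Step 5: A good rule.} Choose $b$ disjoint subsets of $[n]$ of size $m^2$, and identify each with the affine plane $\mathbb F_m^2$. In the $j$th plane, let $C_{j,1},\dots,C_{j,c}$ be distinct parallel classes. Each is a bundle. Two of them in the same plane cross, and no two of the $bc$ bundles share a line.

In a good state, choose an ON copy of $((i,j,t),C_{j,t})$ for every type $(i,j,t)$. For two chosen links with the same $i$, none of (E1)--(E3) holds. So the chosen links form an independent set $B_0\subseteq W$ of size $R$. In other states, put $B_0=\emptyset$.

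Fix $\eta\in(0,1)$. Using an independent coin, let $B=J\cap U$ with probability $\eta$, and $B=B_0$ otherwise. Then
\begin{equation}\label{eq:good}
\E|B\cap W|=(1-\eta)(1-\delta)R,\qquad\E|B\cap U|=\eta m/2 .
\end{equation}
By Lemma~\ref{lem:sym}, \eqref{eq:bad} and \eqref{eq:good},
\[
\sigma_G^*(\pi)\le\max\Big\{\frac{1+\delta R}{(1-\eta)(1-\delta)R},\ \frac2\eta\Big(\frac Rm+\sqrt\delta\Big)\Big\}.
\]
The right side tends to $1/((1-\eta)R)$ as $m\to\infty$. Choose $\eta$ small and then $m$ large.
\end{IEEEproof}

\begin{theorem*}[\textbf{3}]
If $G$ is chordal and $\pi$ satisfies P, then $\sigma_G^*(\pi)\ge0.3$.
\end{theorem*}

\begin{IEEEproof}
Suppose first that $p(L)<0.8$. Since $A$ is nonempty whenever $J$ is, we have $1-e^{-p(L)}\le\nu(L)\le\sigma p(L)$. Hence $\sigma\ge1-p(L)/2>0.6$. From now on, assume $p(L)\ge0.8$.

Let $X$ and $Y$ be sets of links with $N[X]\subseteq Y\cup K$ for some clique $K$. If $J$ meets $X$, then $A$ meets $Y\cup K$ by maximality. By P and \eqref{eq:basic},
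\begin{equation}\label{eq:group}
1-e^{-p(X)}\le\Pr(J\cap X\ne\emptyset)\le\nu(Y\cup K)\le\sigma\,(p(Y)+1).
\end{equation}

A chordal graph has a clique tree \cite{Gav}. This is a tree with a clique $K_x$ at each node $x$, such that every link and every edge lies in some $K_x$, and the nodes containing any given link form a subtree. Root the tree. Let $U_x$ be the set of links that occur only at $x$ or its descendants. As $x'$ ranges over the children of $x$, the sets $U_{x'}$ are disjoint, and the subtree property gives
\[
N[U_{x'}]\subseteq U_{x'}\cup K_x,\qquad N[U_x]\subseteq K_x\cup\bigcup_{x'}U_{x'}.
\]

At the root, $U_x=L$. Choose a deepest node $x$ with $p(U_x)\ge0.8$, so that each child has $p(U_{x'})<0.8$.

If $\sum_{x'}p(U_{x'})<0.8$, apply \eqref{eq:group} with $X=U_x$ and $Y=\bigcup_{x'}U_{x'}$. This gives $\sigma\ge(1-e^{-0.8})/1.8>0.3$.

Otherwise, some union $X$ of the sets $U_{x'}$ has $t=p(X)\in[0.8,1.6]$. Applying \eqref{eq:group} with $Y=X$ gives $\sigma\ge(1-e^{-t})/(1+t)$. This exceeds $0.3$, because $1-e^{-t}-0.3(1+t)$ is concave and is positive at $t=0.8$ and $t=1.6$.
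\end{IEEEproof}

\section{Extension to Channels with Memory}\label{sec:memory}

The achievability theorem of \cite{RSS} for the F-LPF assumes independence over time. For rate stability, meaning $Q_v[t]/t\to0$ for every queue length $Q_v$, long-term averages suffice. The proof is the usual fluid argument and is given in the Appendix.

\begin{lemma}\label{lem:fluid}
Under A1, GMS is rate stable whenever $\lambda\in\gamma\Lambda_f$ for some $0\le\gamma<\sigma_G^*(\pi)$.
\end{lemma}

Together with Theorems~\ref{thm:lb} and~\ref{thm:ch}, this gives the following.

\begin{corollary}
Under A1 and P, GMS with any tie-breaking is rate stable on $\gamma\Lambda_f$ for every $\gamma<1/(144\,k(G)^3)$. If $G$ is chordal, this holds for every $\gamma<0.3$.
\end{corollary}

For example, mutually independent irreducible two-state Markov channels satisfy the channel assumptions almost surely. With such channels the queue order is in general correlated with the current state, even if the traffic is independent of the channels. Our bounds allow for this because they cover every rule.

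\section{Conclusion \& Discussion}

We compared three settings for graphs with inductive independence number at most $k$. Without fading, the pooling factor is at least $1/k$ \cite{JLS}. With independent ON/OFF links, its worst value is of order $1/k^3$. With correlated links, it can be arbitrarily small even for $k=1$. So independence between links limits the harm done by fading, although it does not remove it.

For large $k$, our bounds place $k^3\sigma_{\rm ind}(k)$ between $1/2-o(1)$ and $4$. We have not determined the best constant, either here or for chordal graphs. Our results also do not cover multi-rate channels, where a shorter queue can take priority over a longer one.

\section{Appendix}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:fluid}]
Fix a sample path satisfying A1. Let $F_{J,I}[t]$ count the slots before $t$ in which the state is $J$ and GMS activates $I$. Consider the scaled paths $Q_v[\lfloor nt\rfloor]/n$ and $F_{J,I}[\lfloor nt\rfloor]/n$. Increments per slot are bounded. So every sequence $n\to\infty$ has a subsequence along which these paths converge, uniformly on compact intervals, to Lipschitz functions $q_v$ and $\varphi_{J,I}$. The limits satisfy
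\[
q(0)=0,\qquad\sum_I\varphi_{J,I}(t)=\pi(J)\,t .
\]

Put $V(t)=\max_vq_v(t)$. Take $t>0$ at which all these functions are differentiable and $V(t)>0$. Let $L=\{v:q_v(t)=V(t)\}$. For $v\in L$, the function $V-q_v$ has a minimum at $t$, so $\dot q_v(t)=\dot V(t)$.

On an interval around $t$, and for all large $n$ in the subsequence, every queue in $L$ is nonempty and longer than every queue outside $L$. In the corresponding slots, GMS examines the links of $J\cap L$ first. Its schedule therefore meets $L$ in a maximal independent subset of $J\cap L$. It follows that
\[
\nu_v=\sum_J\sum_{I\ni v}\dot\varphi_{J,I}(t)\qquad(v\in L)
\]
defines a member of $\Phi(L)$, and that $\dot V(t)=\lambda_v-\nu_v$ for all $v\in L$.

Any rule on $\K$ can be restricted to $L$ and then extended to be maximal in $J\cap L$. Since $\lambda\in\gamma\Lambda_f$, this gives $\lambda|_L\le\gamma\mu$ for some $\mu\in\Phi(L)$. If $\dot V(t)\ge0$, then $\nu\le\lambda|_L\le\gamma\mu$, contrary to $\gamma<\sigma_G^*(\pi)$.

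So $\dot V<0$ almost everywhere on $\{V>0\}$. As $V(0)=0$, we conclude that $V\equiv0$. This holds for every subsequential limit, and taking $t=1$ gives $Q_v[n]/n\to0$.
\end{IEEEproof}

\end{document}
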